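# Sparse Poisson denoising is hard for Fourier and undecimated wavelet dictionaries, assuming sparse LPN

Claude

*Autonomous unpublished manuscript*

## Abstract

An image with $n$ pixels, peak intensity at most one and a $K$-term expansion can be recovered from Poisson counts with squared Hellinger error $O(K\log n)$, by maximizing the likelihood over all supports. Greedy methods try to approach this estimator in polynomial time. We give a conditional proof that no efficient method can match it for two common dictionaries: the Fourier basis, and the full-depth undecimated frame of any Daubechies or symlet filter other than Haar. Assume that sparse learning parity with noise (LPN) is hard at polynomially growing arity. Then, for infinitely many $n$ and suitable $K$, every polynomial-time estimator has worst-case error larger than $Kn^{c/\log\log n}$. Hardness at polylogarithmic arity gives a smaller gap, which still exceeds every power of $\log n$. The estimator need not return a sparse image. The dictionary is fixed, so the whole hard instance is encoded in the image.

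**Keywords** Sparsity, Poisson noise, undecimated wavelets, greedy methods, statistical–computational gaps.

## 1 Introduction

We study the recovery of an image $x$ from photon counts $y\sim\mathcal P(x)$, when $x=\Phi\alpha$ combines at most $K$ atoms of a known dictionary $\Phi$.

Many methods reduce Poisson noise to Gaussian noise, by variance stabilization [2] or by plug-and-play iterations [3]. At low counts one would rather use the likelihood itself. Dupé and Anthoine [1] smooth the negative log-likelihood by Moreau–Yosida regularization and minimize it over $K$-sparse vectors with the greedy algorithm of [4]. They test this with the undecimated symlet frame and with curvelets. Their error bound rests on a restricted Lipschitz condition that they could not verify, and it contains a noise term that they left unevaluated. Behind both points lies one question: can a polynomial-time algorithm be as accurate as the exact sparse likelihood estimator? For Gaussian noise and an orthonormal basis, thresholding gives a positive answer [5].

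The known Poisson guarantees do not settle this question. General model selection results require an exhaustive search [6, 7]. The bounds for thresholding and $\ell_1$ methods in [8, 9] concern squared error, which gives little weight to dark regions. The efficient estimator of [10] has Hellinger guarantees, but it relies on recursive partitions.

Lower bounds for sparse regression are of two kinds. Some apply only to algorithms with sparse output [11, 12, 13, 14]. Others allow any output and start from a sparse PCA conjecture [15, 16]; these are the closest to our work. In both kinds, the reduction writes the hard instance into the design matrix. They therefore say nothing about a dictionary that is fixed in advance.

Our contributions are two reductions from the decoding of noisy sparse parities to Poisson denoising: i) in the Fourier basis, where the Gaussian problem is solved by thresholding an FFT; ii) in undecimated Daubechies and symlet frames, including the filter used in [1]. Under the sparse LPN assumption, they rule out a worst-case Hellinger guarantee of order $K\,\mathrm{polylog}(n)$ for every polynomial-time estimator. To our knowledge, no such bound was known for either dictionary.

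The reductions use the fact that parity agrees with a low-degree real polynomial on most inputs. This goes back to [17]. It was used for hardness of learning by Daniely [18] and for matrix non-rigidity in [19]. The new work is to realize this polynomial, its exceptions and a sampling mask with few atoms of a fixed dictionary.

Section 2 describes the model and the hardness assumption. Section 3 presents the reduction and the main theorem. Section 4 discusses their consequences and limits, and Section 5 contains the proofs.

## 2 Poisson denoising with a fixed dictionary

### 2.1 Dictionaries

Images are indexed by the periodic grid $(\mathbb Z/2^J\mathbb Z)^d$, with $d\ge1$ fixed and $n=2^{Jd}$. An image is *$K$-sparse* if it equals $\Phi\alpha$ with $\|\alpha\|_0\le K$. Its *peak* is its largest value.

**Definition 1** (The two dictionaries).

- **(F)** The real Fourier basis of the grid, made of cosines and sines.
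- **(W)** The undecimated wavelet frame of a fixed Daubechies or symlet filter with $p\ge2$ vanishing moments. It consists of all translates of all vectors of the periodic separable orthonormal wavelet basis of full depth $J$.

Both have at most $n^2$ atoms. Constants may depend on $d$ and on the filter.

### 2.2 Noise model and loss

The counts $y[u]$ are independent Poisson variables with means $x[u]\ge0$. Up to a constant, the negative log-likelihood is
$$F_y(v)=\sum_u\big(v[u]-y[u]\log v[u]\big),$$
with $0\log0=0$ and with $F_y(v)=+\infty$ unless $v\ge0$. We measure the error by
$$H^2(v,x)=\sum_u\big(\sqrt{v[u]}-\sqrt{x[u]}\big)^2 .$$
This is the Poisson counterpart of the squared error divided by the noise variance. The laws $\mathcal P(v)$ and $\mathcal P(x)$ have Hellinger affinity $\exp(-H^2(v,x)/2)$, so their total variation distance is at most $H(v,x)$.

An *estimator* is a possibly randomized algorithm that receives $(y,K)$ and returns an arbitrary nonnegative image $\hat x$.

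### 2.3 Sparse likelihood and its regularization

Set $\mathcal M_0=F_y\circ\Phi$ and, for $\lambda>0$,
$$\mathcal M_\lambda(\alpha)=\min_{\alpha'}\Big[F_y(\Phi\alpha')+\tfrac1{2\lambda}\|\alpha-\alpha'\|_2^2\Big].$$
The problems posed in [1] are
$$\min_{\|\alpha\|_0\le K}\mathcal M_\lambda(\alpha).\tag{1}$$
The next statement is our benchmark. Its proof is a standard covering argument.

**Proposition 2** (Exhaustive search). *Let $\Phi$ be any dictionary with at most $n^2$ atoms, and let $0\le\lambda\le1/(18n^3\|\Phi\|^2)$. Let $1\le K\le n$ and $0\le\Delta\le n$, and let $x\in[0,1]^n$ be $K$-sparse. With probability at least $3/4$, every $\hat\alpha$ with $\|\hat\alpha\|_0\le K$ and $\mathcal M_\lambda(\hat\alpha)\le F_y(x)+\Delta$ satisfies*
$$H^2\big((\Phi\hat\alpha)_+,x\big)=O(K\log n+\Delta).$$

Since $\mathcal M_\lambda\le\mathcal M_0$, this applies to every $\Delta$-approximate solution of (1).

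### 2.4 Noisy parities

A *secret* $s$ consists of $t$ tables $s_l:\{0,\dots,N-1\}\to\{0,1\}$. Fix $m$ distinct tuples $(i_{e,1},\dots,i_{e,t})\in\{0,\dots,N-1\}^t$, indexed by $e=1,\dots,m$. Write
$$s(e)=\big(s_l(i_{e,l})\big)_{l\le t}\in\{0,1\}^t,\qquad \chi_s(e)=(-1)^{|s(e)|},$$
where $|\cdot|$ is the Hamming weight. *Labels of bias $\rho$* are independent signs $L_e$ with $\mathbb EL_e=\rho\chi_s(e)$.

**Assumption 3** (Sparse LPN with arity $t=t(N)$). *There are constants $\theta\in(0,1/4)$ and $\rho_0\in(0,1)$ with the following property. Draw $m=\lceil N^{\theta t}\rceil$ independent uniform $t$-subsets of $N$ uniformly random hidden bits. No randomized algorithm running in time $\mathrm{poly}(m)$ distinguishes labels of bias $\rho_0$ for their parities from uniform labels, with advantage $1/4$ for all large $N$.*

Sparse LPN, or planted noisy XOR, was proposed as a hardness assumption in [20]; see [21] for an overview. Daniely [18] assumes its formally weaker refutation version, with $N^{\theta t}$ samples and polylogarithmic $t$. The known trade-off between time and samples gives a running time of about $\exp(N^{1-2\theta})$, with matching low-degree bounds for fixed arity [21, 22]. Recent decoders for growing arity [23] are also far from polynomial time.

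## 3 From a denoiser to a decoder

Poisson noise hides any small signal that lies under a bright pixel, so a background image can act as a sampling mask. We place the parities $\chi_s(e)$ on its dark pixels. The mask costs many atoms, and we share this cost among many independent secrets.

For a positive image $x_0$, put $\langle f,g\rangle_0=\sum_uf[u]g[u]/x_0[u]$. On images, $\|\cdot\|_{x_0}$ denotes the corresponding norm.

**Definition 4** (Carrier system). *A carrier system with $T$ channels and amplitude $a$ is a positive image $x_0$ together with signals $g_{\tau,e}$, for $\tau\le T$ and $e\le m$, such that:*

- *(C1) the $g_{\tau,e}$ are orthogonal for $\langle\cdot,\cdot\rangle_0$, and $a/2\le\|g_{\tau,e}\|_{x_0}\le2a$;*
- *(C2) for each $\tau$, the signals $g_{\tau,1},\dots,g_{\tau,m}$ have disjoint supports;*
- *(C3) $\sum_{\tau,e}|g_{\tau,e}|\le a^2x_0$ at every pixel.*

*The ideal image of a list of secrets $\mathbf s=(s^1,\dots,s^T)$ is*
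$$x^\circ_{\mathbf s}=x_0+\sum_{\tau,e}\chi_{s^\tau}(e)\,g_{\tau,e}.$$

We work in the range
$$t\le N\le2^t,\qquad N^{\theta t}\le m\le N^t,\qquad n\ge N^{Ct}.\tag{2}$$
For $\delta>0$, the *outliers* of a secret form the set
$$\mathcal O(s)=\{e:\ \big||s(e)|-t/2\big|>\delta t\}.$$
The ideal image carries $Tm$ signs. The next proposition reproduces it with far fewer than $Tm$ atoms whenever outliers are rare.

**Proposition 5** (Embedding). *Let $\Phi$ be of type (F) or (W), and let $0<\theta<1$. There are $C>0$ and $\delta\in(0,1/8]$ such that the following holds for large $t$, under (2), and for $2^{-t}\le a\le1/4$.*

*From any $m$ distinct tuples one can compute, in time $\mathrm{poly}(n)$, a carrier system of amplitude $a$. Its number of channels depends only on $(t,N,m)$ and satisfies $Tm\le N^{Ct}$. For every $\mathbf s$ there is an image $x_{\mathbf s}\ge0$, of peak at most $N^{Ct}/n$, such that $\|x_{\mathbf s}-x^\circ_{\mathbf s}\|_{x_0}\le2^{-t}$ and $x_{\mathbf s}$ uses at most*
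$$t^C\Big(T\sqrt m+\sum_\tau|\mathcal O(s^\tau)|\Big)\tag{3}$$
*atoms of $\Phi$.*

With these constants we set
$$\gamma=\delta^2/8,\qquad\rho=2^{-\gamma t},\qquad a=\rho^2,\qquad K=\lfloor\rho^7Tm\rfloor.\tag{4}$$

---

**Algorithm 1:** Decode noisy parities with a Poisson denoiser.

**Input:** $m$ distinct tuples and labels $L_e$ of bias $\rho$ for an unknown secret $s$.

1. *Build the carriers* of Proposition 5.
2. *Randomize.* Draw a uniform channel $\tau^*$, a uniform secret $s'$, and uniform secrets $s^\tau$ for $\tau\ne\tau^*$. Put $\bar x=x_0+\sum_{\tau\ne\tau^*}\sum_e\chi_{s^\tau}(e)g_{\tau,e}$.
3. *Simulate the counts.* On the support of each $g_{\tau^*,e}$, apply Lemma 8 below to the label $L_e\chi_{s'}(e)$ and the intensities $\bar x\pm g_{\tau^*,e}$. Elsewhere, draw from $\mathcal P(\bar x)$.
4. *Denoise.* Run the estimator on $(y,K)$, and replace $\hat x$ by $\min(\hat x,2x_0)$.

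**Output:** the signs $\chi_{s'}(e)\,\mathrm{sign}\langle\hat x-x_0,g_{\tau^*,e}\rangle_0$.

---

**Theorem 6.** *Let $\Phi$ be of type (F) or (W), let $t$ be large, and assume (2) and (4). Suppose that an estimator satisfies*
$$\Pr\big[H^2(\hat x,x)\le2^{\gamma t}K\big]\ge1/2$$
*for every nonnegative $K$-sparse image $x$ of peak at most $N^{Ct}/n$. Then, for every list of distinct tuples and every secret $s$, Algorithm 1 returns all but $\rho m$ of the parities $\chi_s(e)$ with probability at least $1/3$. It uses one call to the estimator and $\mathrm{poly}(n)$ further operations.*

The theorem is unconditional. Assumption 3 turns it into a lower bound.

**Corollary 7.** *Let $\Phi$ be of type (F) or (W), and let $0<\varepsilon<1$. Suppose that Assumption 3 holds in one of the following cases, and define $G$ accordingly:*

- *i) $t=\lceil N^\beta\rceil$ for some $\beta\in(0,1/2)$, with $G(n)=n^{c/\log\log n}$;*
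- *ii) $t=\lceil(\log N)^\mu\rceil$ for some $\mu>1$, with $G(n)=\exp\big(c(\log n)^{\mu/(\mu+1)}\big)$.*

*There is $c>0$ such that every polynomial-time estimator fails as follows. For infinitely many $n$, there are $K\le n^\varepsilon$ and a nonnegative $K$-sparse image $x$ of peak at most $n^{\varepsilon-1}$ such that*
$$\Pr\big[H^2(\hat x,x)>K\,G(n)\big]>1/2.$$

In both cases $G$ grows faster than any power of $\log n$. On the same images, Proposition 2 gives error $O(K\log n)$, so the obstruction is computational.

## 4 Discussion

Throughout this section we assume one of the hypotheses of Corollary 7.

The greedy method of [1] is a polynomial-time estimator as soon as its outer and inner iterations are polynomially bounded. Hence no choice of $\lambda$, initialization or support size gives it a uniform Hellinger bound of order $K\,\mathrm{polylog}(n)$ in these dictionaries. The same holds for $\ell_1$ relaxations. It also holds for any efficient scheme built on variance stabilization or on calls to an efficient Gaussian denoiser, even though in case (F) the Gaussian sparse likelihood problem is solved exactly by keeping the $K$ largest coefficients.

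Problem (1) is itself hard to approximate, for $\lambda$ in the range of Proposition 2. Suppose a polynomial-time algorithm always returned a vector with at most $K\sqrt{G(n)}$ nonzero entries, whose objective is within $K\sqrt{G(n)}$ of the optimum of (1). Proposition 2, applied with this larger sparsity, would then contradict Corollary 7 with $\varepsilon=1/2$.

The Haar filter has to be excluded, at least for $d=1$. A signal made of $K$ undecimated Haar atoms has at most $3K+1$ constant pieces, and dynamic programming maximizes the likelihood over such signals. Proposition 2, applied to the dictionary of interval indicators, gives error $O(K\log n)$ at peak at most one. So in dimension one, Haar is the only Daubechies filter whose undecimated frame allows this rate in polynomial time.

The result has limits. It is asymptotic and worst-case, and the hard images have a large, though polynomial, dynamic range. It concerns Hellinger loss, and hence the larger Kullback–Leibler loss, but not PSNR. The gap $G$ falls short of a fixed power of $n$. Curvelets and wavelet transforms of bounded depth are not covered.

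## 5 Proofs

Arithmetic operations and Poisson draws are counted at unit cost. The filter taps are algebraic, and computing with polynomially many bits changes the law of the simulated counts by $o(1)$ in total variation. The statements therefore also hold in the bit model. In the proofs, $C$ may change from line to line.

### 5.1 The decoder

The first lemma turns a noisy sign into Poisson counts, in the spirit of the rejection kernels of [24].

**Lemma 8.** *Let $a=\rho^2\le1/4$. On a set of pixels, suppose that $|g|\le a^2x_0$, that $\|g\|_{x_0}\le2a$, and that $x^\pm=\bar x\pm g$ lie between $x_0/2$ and $2x_0$. Let $L$ be a random sign of mean $\rho\chi$, where $\chi=\pm1$ is unknown. From $L$ one can efficiently generate counts within total variation distance $O(\exp(-1/\rho))$ of $\mathcal P(\bar x+\chi g)$.*

*Proof.* Let $\mathcal P_\pm=\mathcal P(x^\pm)$, let $\mathcal Q$ be their average, and let $X=\log(d\mathcal P_+/d\mathcal P_-)$. Then $\mathcal P_\pm$ has density $1\pm\psi$ with respect to $\mathcal Q$, where $\psi=\tanh(X/2)$. Let $\tilde\psi$ be $\psi$ clipped to $[-\rho/2,\rho/2]$.

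Draw $Y_1,Y_2$ independently from $\mathcal Q$. Return $Y_1$ with probability
$$\frac12+\frac L{2\rho}\big(\tilde\psi(Y_1)-\tilde\psi(Y_2)\big),$$
and return $Y_2$ otherwise. After averaging over $L$, the output has density $1+\chi(\tilde\psi-\mathbb E_{\mathcal Q}\tilde\psi)$. Since $\mathbb E_{\mathcal Q}\psi=0$, its distance to the target is at most $\mathbb E_{\mathcal Q}|\tilde\psi-\psi|\le\mathcal Q(|X|>\rho)$.

Up to a constant, $X=\sum_uy[u]\omega[u]$, where $\omega=\log(x^+/x^-)$ satisfies $|\omega|\le4|g|/x_0\le4a^2$. We have $\mathbb E_+X\ge0\ge\mathbb E_-X$, and the difference of these means is $2\sum g\omega\le32a^2$. Since $|\omega|/a\le1$, under either law
$$\log\mathbb E\exp\big(\pm(X-\mathbb EX)/a\big)\le a^{-2}\sum2x_0\omega^2\le128.$$
Thus $\mathcal Q(|X|>\rho)\le2\exp(128+32a-1/\rho)$. ∎

*Proof of Theorem 6.* Put $s^{\tau^*}=s\oplus s'$. The list $\mathbf s$ is then uniform and independent of $\tau^*$, and the labels $L_e\chi_{s'}(e)$ have bias $\rho$ for $s^{\tau^*}$.

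Condition on $(\mathbf s,\tau^*)$. By (C2) and Lemma 8, the law of $y$ is within $O(m\exp(-2^{\gamma t}))$ of $\mathcal P(x^\circ_{\mathbf s})$. This is $o(1)$ because $m\le2^{t^2}$. Moreover $x^\circ_{\mathbf s}\ge x_0/2$, so $H(x_{\mathbf s},x^\circ_{\mathbf s})\le\sqrt2\,2^{-t}$. At a cost of $o(1)$ in probability, we may therefore assume that $y\sim\mathcal P(x_{\mathbf s})$. The channel $\tau^*$ is then independent of $(\mathbf s,y,\hat x)$.

Each $|s^\tau(e)|$ is binomial with parameters $(t,1/2)$. By the inequalities of Hoeffding and Markov, with probability at least $1-\rho$,
$$\sum_\tau|\mathcal O(s^\tau)|\le2Tm\exp(-2\delta^2t)/\rho.$$
Since $\rho^8=2^{-\delta^2t}$ and $m\ge t^{\theta t}$, the bound (3) is then at most $K$ for large $t$. So with probability at least $1/2-o(1)$ the estimator meets its guarantee, which gives
$$H^2(\hat x,x^\circ_{\mathbf s})\le4K/\rho\le4\rho^6Tm.$$
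Clipping at $2x_0$ does not increase this error. After clipping, both images are at most $2x_0$, so
$$\|\hat x-x^\circ_{\mathbf s}\|_{x_0}^2\le8H^2(\hat x,x^\circ_{\mathbf s})\le32\rho^6Tm.$$

Call $(\tau,e)$ wrong if $\mathrm{sign}\langle\hat x-x_0,g_{\tau,e}\rangle_0\ne\chi_{s^\tau}(e)$. For a wrong pair, the component of $\hat x-x^\circ_{\mathbf s}$ along $g_{\tau,e}$ has norm at least $a/2$. By Bessel's inequality there are at most $128\rho^2Tm$ wrong pairs. The independent channel $\tau^*$ contains more than $\rho m$ of them with probability at most $128\rho$. Finally, $\chi_{s'}\chi_{s^{\tau^*}}=\chi_s$. ∎

*Proof of Corollary 7.* Take the least grid size $n\ge N^{Ct/\varepsilon}$. Then $n=\mathrm{poly}(m)$, $K\le n^\varepsilon$ and $N^{Ct}/n\le n^{\varepsilon-1}$. Also $\log n=\Theta(t\log N)$, so $G(n)\le2^{\gamma t}$ for small $c$. An estimator contradicting the corollary thus satisfies the hypothesis of Theorem 6 for all large $N$. We use it to build a distinguisher.

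List each random subset as a tuple, and let every table be the hidden assignment. The tuples are distinct with probability $1-o(1)$, since $\binom Nt\ge N^{t/2}$ and $\theta<1/4$. Flip labels at random to lower their bias to $\rho$, and run Algorithm 1. Choose $N^2$ of the decoded equations independently at random and solve them over $\mathbb F_2$. Accept if a solution is found and it agrees with more than $(1/2+\rho_0/4)m$ of the original labels.

In the planted case, all chosen equations are correct with probability at least $1/3-o(1)$, since $N^2\rho\to0$. Except with probability $2^N\exp(-2N)$, every assignment satisfying the true parities at the chosen positions satisfies all but $2m/N$ of the true parities. So we accept with probability at least $1/3-o(1)$. For uniform labels, a union bound over assignments shows that we accept with probability at most $2^N\exp(-\Omega(m))$. This contradicts Assumption 3. ∎

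### 5.2 A polynomial for parity

Both embeddings use the following form of the interpolation argument in [17, 18].

**Lemma 9.** *Let $0<\delta\le1/8$ and let $t$ be large. There is a multilinear polynomial*
$$P(\xi)=\sum_{|S|\le2\delta t}P_S\prod_{l\in S}\xi_l,\qquad\sum_S|P_S|\le16^t,$$
*which equals $(-1)^{|\xi|}$ at every $\xi\in\{0,1\}^t$ with $\big||\xi|-t/2\big|\le\delta t$.*

*Proof.* Let $w_0,\dots,w_0+r$ be the integers within $\delta t$ of $t/2$. Take the multilinear form of
$$(-1)^{w_0}\sum_{j=0}^r(-2)^j\binom{\xi_1+\dots+\xi_t-w_0}{j}.$$
The binomial theorem gives the required values. On the cube, the $j$-th binomial coefficient has modulus at most $2^{t+j}$, and $r\le t/4$, so $|P|\le4^t$. Möbius inversion gives $|P_S|\le2^{|S|}4^t$, and summing over $S$ finishes the proof. ∎

### 5.3 Proof of Proposition 5 for the Fourier basis

We begin in dimension one. A real signal with $k$ nonzero DFT coefficients is $k$-sparse, so we count frequencies. We use the bound $\cos^2(\pi\phi)\le\exp(-4\phi^2)$ for $|\phi|\le1/2$. Take $\delta=\theta/48$.

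**Step 1: isolating a point with few frequencies.** We place the points on a paraboloid, in the manner of matching vector constructions [25].

Let $r=\lceil\log_tm\rceil\le t^2$, and give the indices $e$ distinct vectors $v(e)\in\{0,\dots,t-1\}^r$. Put $v_{r+1}(e)=\|v(e)\|_2^2\le t^4$. Let $R\in[4t^4,8t^4)$ be a power of two, and set
$$n_2=R^{2r+2}=N^{O(t)},\qquad w_e=\sum_{l=1}^{r+1}v_l(e)R^{2l-1},\qquad \nu_e=R^{-2r-2}-2\sum_{l=1}^rv_l(e)R^{-2l}.$$
Modulo one, $w_e/R^{2l}$ lies in $v_l(e)/R+[0,R^{-2})$. Consequently, modulo one, $\nu_e(w_{e'}-w_e)$ equals $\|v(e')-v(e)\|_2^2/R$ up to an error of at most $(2t^3+1)/R^2\le1/(2R)$. For $e'\ne e$ it therefore lies in $[1/(2R),1/2]$.

With $M=t^3R^2$, define
$$\psi_e(u)=\cos^{2M}\big(\pi\nu_e(u-w_e)\big).$$
This function is $n_2$-periodic, takes values in $[0,1]$ and has at most $2M+1\le t^{12}$ frequencies. It equals $1$ at $w_e$ and is at most $\exp(-t^3)$ at every other $w_{e'}$.

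**Step 2: reading the tables.** Let $Q\in[N,2N)$ be a power of two, and extend the tables by zeros. Put
$$n_0=n_2(4Q)^t,\qquad u_e=w_e+n_2\sum_{l=1}^t(4i_{e,l}+1)(4Q)^{l-1},\qquad\phi_l(u)=\frac u{n_2(4Q)^l}.$$
Modulo one, $\phi_l(u_e)$ lies in $[i_{e,l}/Q,(i_{e,l}+1)/Q)$, at distance at least $1/(4Q)$ from both ends.

Consider the step function on the circle that equals $s_l(i)$ on $[i/Q,(i+1)/Q)$. Let $\tilde s_l$ be its convolution with the probability density proportional to $\cos^{2M'}(\pi\phi)$, where $M'=4Q^2t^3$. For $\phi,\phi'\ge0$ with $\phi+\phi'\le1/2$, we have $\cos\pi(\phi+\phi')\le\cos\pi\phi\,\cos\pi\phi'$. Hence this density has mass at most $\cos^{2M'}(\pi/(4Q))\le\exp(-t^3)$ outside $[-1/(4Q),1/(4Q)]$.

So $\tilde s_l$ takes values in $[0,1]$, has at most $2M'+1\le N^6$ frequencies, and satisfies $|\tilde s_l(\phi_l(u_e))-s_l(i_{e,l})|\le\exp(-t^3)$. Define the $n_0$-periodic function
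$$f_s=P(\tilde s_1\circ\phi_1,\dots,\tilde s_t\circ\phi_t)+\sum_{e\in\mathcal O(s)}\big(\chi_s(e)-P(s(e))\big)\psi_e .$$
Its first term has at most $2^tN^{12\delta t}\le\sqrt m$ frequencies. On $[0,1]^t$, the polynomial $P$ is bounded by $16^t$ and is $t16^t$-Lipschitz for the maximum norm. For large $t$ this gives
$$\|f_s\|_\infty\le3m16^t,\qquad|f_s(u_e)-\chi_s(e)|\le(t+2m)16^t\exp(-t^3)\le\exp(-t^3/2).$$

**Step 3: sharing the mask.** Let $T=n_0$ and work on $\mathbb Z/n_1\mathbb Z$, with $n_1=4n_0^2$. Let $Z_e$ be the residue class of $u_e$ modulo $n_0$. The functions
$$c_\tau(u)=(2n_0)^{-1/2}\cos(2\pi\tau u/n_1),\qquad1\le\tau\le T,$$
are orthonormal on each $Z_e$.

Let $x_0$ equal $\Lambda_0=4^tn_0$ on $\bigcup_eZ_e$ and $\Lambda_1\ge\Lambda_0$ elsewhere. It is $n_0$-periodic, so it has at most $T$ frequencies. Put
$$g_{\tau,e}=a\sqrt{\Lambda_0}\,c_\tau\mathbf 1_{Z_e},\qquad x_{\mathbf s}=x_0+a\sqrt{\Lambda_0}\sum_\tau c_\tau f_{s^\tau}.$$
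Conditions (C1) and (C2) are immediate, and (C3) follows from $a\sqrt{\Lambda_0n_0}=a2^{-t}\Lambda_0\le a^2\Lambda_0$. Multiplication by $c_\tau$ at most doubles the number of frequencies, which gives (3).

Summing separately over dark and bright pixels,
$$\|x_{\mathbf s}-x^\circ_{\mathbf s}\|_{x_0}^2\le Tm\exp(-t^3)+n_1n_0\Lambda_0(3m16^t)^2/\Lambda_1.$$
Since $Tm=2^{O(t^2)}$, this is at most $4^{-t}$ for a suitable $\Lambda_1=N^{O(t)}$. Because $x_0\ge1$, it follows that $|x_{\mathbf s}-x^\circ_{\mathbf s}|\le2^{-t}x_0$. Hence $0\le x_{\mathbf s}\le2\Lambda_1$.

Finally, transfer each signal $f$ to the $d$-dimensional grid as $(n_1/n)f(u_1\bmod n_1)$, where $u_1$ now denotes the first coordinate. This is possible when $C$ is large enough in (2). It preserves the weighted inner products, (C1)–(C3) and the number of frequencies. The peak becomes at most $2\Lambda_1n_1/n$. ∎

### 5.4 Three properties of wavelet filters

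We identify finitely supported signals with Laurent polynomials. Write the low-pass filter as $h(z)=(1+z)^pq(z)$, with $h(1)=2$, and put
$$\varphi_j(z)=\prod_{0\le l<j}h(z^{2^l}),\qquad w_j(z)=\prod_{0\le l<j}q(z^{2^l}).$$
We use the following classical facts about Daubechies and symlet filters [26, Chapters 6–8].

- **(W1)** $h(z)h(1/z)+h(-z)h(-1/z)=4$.
- **(W2)** $q$ has degree $k=p-1\ge1$, satisfies $q(0)\ne0$, and has no zero on the unit circle.
- **(W3)** The coefficients of $\varphi_j$ are bounded uniformly in $j$. This follows from the uniform convergence of the cascade algorithm.

In dimension $d$, the same letters denote tensor powers, and an argument $z^B$ stands for $(z_1^B,\dots,z_d^B)$. With $\nabla(z)=\prod_i(1-z_i)^p$ we have $\nabla(z)h(z)=\nabla(z^2)q(z)$. Therefore
$$\nabla(z)\varphi_j(z)=\nabla(z^{2^j})w_j(z).\tag{5}$$
We say that a signal has *cost* at most $r$ if it is a combination of $r$ translates of the $\varphi_j$, $j\ge0$. A single pixel is a translate of $\varphi_0$.

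The first lemma shows that a small fraction of the factors of $w_D$ can be erased cheaply.

**Lemma 10.** *For all $A,\epsilon>0$ there is $\delta_0>0$ such that the following holds for large $D$. If $\mathcal E\subset\{0,\dots,D-1\}$ and $|\mathcal E|\le\delta_0D$, then*
$$\nabla(z^{2^D})\prod_{l<D,\ l\notin\mathcal E}q(z^{2^l})$$
*is within $2^{-AD}$, in $\ell_1$, of a signal of cost at most $2^{\epsilon D}$.*

*Proof.* By (W2), the one-variable filter has a convolution inverse $\sum_{i\in\mathbb Z}r_iz^i$, with $\sum|r_i|2^{c|i|}\le C$ for some $c>0$. By (5), the target is $\nabla\varphi_D\prod_{l\in\mathcal E}q(z^{2^l})^{-1}$.

The last product has $M=d|\mathcal E|$ one-variable factors. Expand it as a sum over $\mathbf i\in\mathbb Z^M$, and keep the terms with $\|\mathbf i\|_1\le A'D$. The resulting error is at most
$$\|\nabla\varphi_D\|_1\,C^M2^{-cA'D}\le2^{(C'-cA')D}.$$
This is at most $2^{-AD}$ for a large integer $A'$ that does not depend on $\mathcal E$. The number of terms kept is at most
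$$2^M\binom{A'D+M}M\le\big(6(A'+d)D/M\big)^M,$$
which is at most $2^{\epsilon D/2}$ when $M/D$ is small enough. Each term has cost at most $(p+1)^d$. ∎

The next lemma is a quantitative form of local linear independence (compare [27]). It is the step that fails for Haar.

**Lemma 11.** *At least $2^j/k$ of the coefficients $w_j[u]$, $u\in[0,2^j)^d$, have modulus at least $2^{-Cj}$.*

*Proof.* It suffices to treat $d=1$: in the other coordinates we use the index $0$, where the coefficient is $q(0)^j$.

Let $V_j(u)=(w_j[u+i])_{-k<i\le0}$. The identity $w_{j+1}(z)=q(z)w_j(z^2)$ gives
$$V_{j+1}(2u+\iota)=A_\iota V_j(u),\qquad A_\iota=\big(q[\iota+i-2i']\big)_{-k<i,i'\le0},\qquad\iota\in\{0,1\}.$$

We claim that $A_\iota$ is invertible. Let $f(z)=\sum_{-k<i\le0}f_iz^i$ represent a vector in its kernel. Then $q(z)f(z^2)=r_-+r_+$, where $r_-$ is supported in $[2-2k,\iota-k]$ and $r_+$ is supported in $[\iota+1,k]$. The products $q(-z)r_-(z)$ and $q(-z)r_+(z)$ have disjoint supports. Their sum is an even function of $z$, so each of them is even. Thus
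$$q(-z)r_\pm(z)=q(z)r_\pm(-z).$$
By (W1), $q(z)$ and $q(-z)$ are coprime, so $q$ divides $r_\pm$. Each $r_\pm$ occupies at most $k$ consecutive positions, while $q$ has degree $k$ and $q(0)\ne0$. Hence $r_\pm=0$, and $f=0$.

Since $\|V_0(0)\|_\infty=1$, we get $\|V_j(u)\|_\infty\ge2^{-Cj}$ for all $0\le u<2^j$. Each coefficient appears in at most $k$ of these $2^j$ windows. ∎

The third property will keep our images positive. Let
$$S_jf[u]=\sum_vf[v]\varphi_j[u-2^jv]$$
be the subdivision operator. It maps translates of $\varphi_{j'}$ to translates of $\varphi_{j+j'}$. Call a positive signal *$\eta$-slow* if its logarithm is $\eta$-Lipschitz for $\|\cdot\|_\infty$.

**Lemma 12.** *If $f$ is $\eta$-slow and $\eta$ is small, then $S_jf[u]=(1+O(\eta))f[v]$ whenever $\|v-u/2^j\|_\infty\le2p$, uniformly in $j$. In particular, $S_jf$ is $O(\eta)$-slow.*

*Proof.* Only those $v$ with $u/2^j-v\in[0,2p-1]^d$ contribute to $S_jf[u]$. There are at most $(2p)^d$ of them. Their weights are bounded by (W3), and they sum to one because $h(1)=2$ and $h(-1)=0$. ∎

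### 5.5 Proof of Proposition 5 for undecimated wavelets

Until the last step we work on $\mathbb Z^d$. The constants $C$, $C_1$, $C_2$, $C_3$ of Steps 1–4 depend only on the filter and on $d$.

**Step 1: one channel.** Put
$$b=\lceil\log_2(kN)\rceil,\quad b'=\lceil\log_2(k+1)\rceil,\quad D=t(1+b+b'),\quad B_l=2^{t+(l-1)(b+b')}.$$
For large $t$ we have $N^t\le2^D\le N^{2t}$, so $D\le2t^2$. The signal $W=w_b$ is supported in $[0,2^{b+b'})^d$. By Lemma 11, choose distinct points $v_0,\dots,v_{N-1}$ with $|W[v_i]|\ge2^{-Cb}$. Define
$$u_e=\sum_{l=1}^tB_lv_{i_{e,l}},\qquad\omega_e=\prod_{l=1}^tW[v_{i_{e,l}}].$$
The $u_e$ are distinct points of $2^t\mathbb Z^d\cap[0,2^D)^d$, and $2^{-CD}\le|\omega_e|\le2^{CD}$.

Let $W^s_l$ be the restriction of $W$ to $\{v_i:s_l(i)=1\}$, and consider
$$\nabla(z^{2^D})\sum_SP_S\prod_{l\in S}W_l^s(z^{B_l})\prod_{l\notin S}W(z^{B_l}).\tag{6}$$
Expansions in base $2^{b+b'}$ are unique, and the factor $\nabla(z^{2^D})$ does not change the values on $[0,2^D)^d$. So (6) equals $\omega_eP(s(e))$ at $u_e$. Let $f_s$ be obtained from (6) by correcting the pixels $u_e$ with $e\in\mathcal O(s)$. Then
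$$f_s[u_e]=\omega_e\chi_s(e),\qquad\|f_s\|_1\le2^{CD},\qquad\operatorname{supp}f_s\subset2^t\mathbb Z^d\cap[0,(p+1)2^D)^d.$$

*Claim.* Given $A$, if $\delta$ is small enough and $t$ is large, then $f_s$ is within $2^{-AD}$ in $\ell_1$ of a signal of cost at most $\sqrt m+|\mathcal O(s)|$.

To see this, note that $\nabla(z^{2^D})\prod_{l\notin S}W(z^{B_l})$ has the form of Lemma 10, with $t(1+b')+|S|b\le3\delta D$ erased factors. The remaining factor $\prod_{l\in S}W^s_l(z^{B_l})$ has at most $N^{2\delta t}$ terms and $\ell_1$ norm at most $2^{CD}$. Apply Lemma 10 with $\epsilon=\theta/16$ and with $A$ increased by a constant, and take $\delta\le\min(\delta_0/3,\theta/16)$. The approximation of (6) then has cost at most
$$2^tN^{2\delta t}2^{\epsilon D}\le2^tN^{\theta t/4}\le\sqrt m.$$
Each corrected pixel costs one more, which proves the claim.

**Step 2: a cheap way to repeat a pattern.** Let $D'=\kappa D$, where the integer $\kappa\ge2$ is chosen in Step 4. Let $\eta$ be a small constant, chosen in Step 3. Let $E$ be a scalar multiple of $\nabla(z^{2^{D'}})w_{D'}(z)$. By Lemma 11, the scalar can be chosen of modulus at most one, so that $\|E\|_\infty\le\eta$ and
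$$E_\tau:=E[\zeta_\tau]\ge2^{-CD'}$$
at $T=\lceil2^{D'}/(2k)\rceil$ distinct points $\zeta_1,\dots,\zeta_T$. Put $o_\tau=2^{2D}\zeta_\tau$.

Multiplying a pattern by $E(z^{2^{2D}})$ copies it to every point $2^{2D}\zeta$, with amplitude $E[\zeta]$. Up to the scalar, this multiplier has the form of Lemma 10, with the lowest $2D$ of $2D+D'$ factors erased.

**Step 3: the mask.** Let $\Gamma=2^{C_1D'}$, with $C_1$ so large that $\Gamma\ge4\cdot16^t\,T\|f_s\|_1^2$ for all $s$. Define two $\eta$-slow signals by
$$\psi[u]=\min\Big\{1,\ \min_e\frac{\omega_e^2}\Gamma\exp\big(\eta\|u-u_e\|_\infty\big)\Big\},$$
$$\sigma[v]=\min\Big\{1,\ \min_\tau E_\tau\exp\big(\eta(\|v-2^D\zeta_\tau\|_\infty-2p)_+\big)\Big\}.$$
They differ from $1$ only within distance $O(D')$ of the points $u_e$ and $2^D\zeta_\tau$ respectively. This distance is much smaller than $2^t$. Hence $\psi[u_e]=\omega_e^2/\Gamma$, and $\psi=1$ at every other point of $2^t\mathbb Z^d$.

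The pattern $\Pi=1-\psi$ and all the $f_s$ are supported in the box $\mathcal B=[-2^D,(p+1)2^D)^d$, and $\Pi$ vanishes near its boundary. The signal $U=S_D\sigma$ equals $E_\tau$ on $o_\tau+\mathcal B$, and equals $1$ on every other box $2^{2D}\zeta+\mathcal B$. The cost of $U-1$ is at most $T\cdot O(D')^d$. Set
$$x_0=\Lambda\big(U-\Pi(z)E(z^{2^{2D}})\big).$$
The ratio $x_0/(\Lambda U)$ equals $\psi[\,\cdot-o_\tau]$ on $o_\tau+\mathcal B$. It lies in $[1-\eta,1+\eta]$ on the other boxes, and equals $1$ outside the boxes. By Lemma 12, $x_0$ is positive and $O(\eta)$-slow. Applying that lemma again, fix $\eta$, depending only on the filter and on $d$, so that for all $j$
$$\tfrac12\le S_jx_0[u]/x_0[v]\le2\qquad\text{whenever }\varphi_j[u-2^jv]\ne0.\tag{7}$$
Choose $\Lambda=2^{C_2D'}$ so that $x_0\ge16^t$ everywhere.

**Step 4: the image.** Let $g_{\tau,e}$ be the single pixel at $o_\tau+u_e$ with value $a\omega_e\sqrt{\Lambda E_\tau/\Gamma}$. Then $\|g_{\tau,e}\|_{x_0}=a$ and $\sum|g_{\tau,e}|\le a4^{-t}x_0$. Put
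$$\tilde x=x_0+a\sum_\tau\sqrt{\Lambda E_\tau/\Gamma}\;f_{s^\tau}[\,\cdot-o_\tau].$$
This equals $x^\circ_{\mathbf s}$ at every pixel $o_\tau+u_e$. At the other points of the support of the $\tau$-th summand, $x_0=\Lambda E_\tau$. Therefore
$$\|\tilde x-x^\circ_{\mathbf s}\|_{x_0}^2\le\sum_\tau\|f_{s^\tau}\|_1^2/\Gamma\le16^{-t}/4.$$

In the formula for $\tilde x$, we now replace $E(z^{2^{2D}})$ and the $f_{s^\tau}$ by their cheap approximations. The $\ell_1$ errors are multiplied by at most $\Lambda\|\Pi\|_1$ and $T\sqrt\Lambda$ respectively. Both factors are at most $2^{C_3D'}$, with $C_3$ independent of $\kappa$ and $\delta$. We choose the remaining constants in the following order.

First take $\kappa$ so large that Lemma 10 applies to $E(z^{2^{2D}})$ with $A=C_3+2$ and $\epsilon=1/4$, and so that $|\mathcal B|\,2^{D'/2}\le T$. The approximation of $\Pi(z)E(z^{2^{2D}})$ then has cost at most $T$. Next take $\delta$ from the claim of Step 1, with $A=\kappa(C_3+2)$.

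The resulting signal $x_{\mathbf s}$ differs from $\tilde x$ by at most $2\cdot2^{-2D'}\le4^{-t}/2$ in $\ell_1$. Since $x_0\ge1$, we obtain
$$\|x_{\mathbf s}-x^\circ_{\mathbf s}\|_{x_0}\le4^{-t},\qquad|x_{\mathbf s}-x_0|\le2\cdot4^{-t}x_0.\tag{8}$$
The cost of $x_{\mathbf s}-\Lambda$ is at most $t^{O(1)}T\sqrt m+\sum_\tau|\mathcal O(s^\tau)|$.

**Step 5: the periodic grid and low counts.** Let $J_0=3D'$. Keep the constant $\Lambda$, and periodize all finitely supported parts modulo $2^{J_0}$. The signals $x_0-\Lambda$, $\tilde x-\Lambda$ and the carriers lie in a cube much smaller than one period, and periodization does not increase $\ell_1$ errors. So (7) and (8) still hold.

Put $j=J-J_0$, which is nonnegative if $C$ is large in (2). Apply $2^{-jd}S_j$ to $x_0$, to the carriers and to $x_{\mathbf s}$. By (W1), $\|\varphi_j\|_2^2=2^{jd}$. Together with (7), this has three consequences.

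- The new carriers have squared weighted norm in $[a^2/2,2a^2]$. Their supports are pairwise disjoint, because the old ones were at least $2^t$ apart.
- By the Cauchy–Schwarz inequality, squared weighted norms grow by a factor of at most $2(2p)^d$.
- By (W3), a pointwise bound $|f|\le\epsilon x_0$ becomes $|S_jf|\le O(\epsilon)S_jx_0$.

For large $t$, these give (C1)–(C3), the bound $\|x_{\mathbf s}-x^\circ_{\mathbf s}\|_{x_0}\le2^{-t}$, and the positivity of $x_{\mathbf s}$. The peak is $O(\Lambda2^{J_0d}/n)=N^{O(t)}/n$, and $Tm=N^{O(t)}$.

It remains to convert cost into sparsity. The constant image is a multiple of the coarsest scaling vector. Every other term is a periodized translate of some $\varphi_{j'}$ with $j\le j'\le J$. In the orthonormal basis, $\varphi_{j'}$ is orthogonal to the wavelets of levels at most $j'$, and its support meets $O(1)$ wavelets at each coarser level. The frame is invariant under translation, so each term uses $O(J_0)=O(t^2)$ atoms. This proves (3). ∎

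### 5.6 Proof of Proposition 2

Let $\mathcal D(v)=F_y(v)-F_y(y)$. We have $\mathcal D(v)\ge H^2(v,y)$ and $\mathcal D(x)\le\sum_{x[u]>0}(y[u]-x[u])^2/x[u]$. Thus $\mathbb E\mathcal D(x)\le n$, and $\mathcal D(x)\le8n$ with probability at least $7/8$. Assume this event.

Let $\alpha'$ attain the minimum defining $\mathcal M_\lambda(\hat\alpha)$, with $\alpha'=\hat\alpha$ if $\lambda=0$, and put $v=\Phi\alpha'\ge0$. Then $F_y(v)\le F_y(x)+\Delta$ and $\|\hat\alpha-\alpha'\|_2^2\le18\lambda n$, so $\|v-\Phi\hat\alpha\|_2\le1/n$. Also $H(v,x)\le H(v,y)+H(y,x)\le6\sqrt n$, which gives $\|v\|_1\le49n$.

In the span of each set of at most $K$ atoms, take a $1/n$-net of the Euclidean ball of radius $50n$. Let $\mathcal N$ be the set of images $(v'+2/n)_+$, where $v'$ ranges over these nets. Then $\log|\mathcal N|=O(K\log n)$, and some $w\in\mathcal N$ satisfies $v\le w\le v+4/n$. For this $w$ we have $F_y(w)\le F_y(v)+4$ and $H^2(w,(\Phi\hat\alpha)_+)\le5$.

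For each fixed $w$,
$$\mathbb E\exp\big((F_y(x)-F_y(w))/2\big)=\exp(-H^2(w,x)/2).$$
By Markov's inequality and a union bound, with probability at least $7/8$ every $w\in\mathcal N$ satisfies
$$H^2(w,x)\le F_y(w)-F_y(x)+2\log(8|\mathcal N|).$$
The triangle inequality for $H$ finishes the proof. ∎

## 6 Conclusion

Assuming sparse LPN with growing arity, no polynomial-time estimator matches the worst-case Hellinger accuracy of the sparse Poisson likelihood, even up to polylogarithmic factors. This holds in the Fourier basis and in the full-depth undecimated Daubechies and symlet frames other than Haar. A guarantee of that quality for a greedy method in these dictionaries must therefore assume more about the image than sparsity, for instance a bound on its dynamic range. It remains open whether the gap can be raised to a fixed power of $n$, and whether a similar gap holds for curvelets.

## References

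[1] F.-X. Dupé and S. Anthoine, "A greedy approach to sparse Poisson denoising," in *IEEE Int. Workshop on Machine Learning for Signal Processing*, 2013.

[2] M. Mäkitalo and A. Foi, "Optimal inversion of the Anscombe transformation in low-count Poisson image denoising," *IEEE Trans. Image Process.*, vol. 20, 2011.

[3] A. Rond, R. Giryes, and M. Elad, "Poisson inverse problems by the plug-and-play scheme," arXiv:1511.02500.

[4] S. Bahmani, B. Raj, and P. Boufounos, "Greedy sparsity-constrained optimization," *J. Mach. Learn. Res.*, vol. 14, 2013.

[5] D. Donoho and I. Johnstone, "Ideal spatial adaptation by wavelet shrinkage," *Biometrika*, vol. 81, 1994.

[6] L. Birgé, "Model selection for Poisson processes," *IMS Lecture Notes Monogr. Ser.*, vol. 55, 2007.

[7] X. Jiang, G. Raskutti, and R. Willett, "Minimax optimal rates for Poisson inverse problems with physical constraints," arXiv:1403.6532.

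[8] P. Reynaud-Bouret and V. Rivoirard, "Near optimal thresholding estimation of a Poisson intensity on the real line," arXiv:0810.5204.

[9] Y. Li and G. Raskutti, "Minimax optimal convex methods for Poisson inverse problems under $\ell_q$-ball sparsity," arXiv:1604.08943.

[10] E. Kolaczyk and R. Nowak, "Multiscale likelihood analysis and complexity penalized estimation," *Ann. Statist.*, vol. 32, 2004.

[11] B. K. Natarajan, "Sparse approximate solutions to linear systems," *SIAM J. Comput.*, vol. 24, 1995.

[12] Y. Zhang, M. Wainwright, and M. Jordan, "Lower bounds on the performance of polynomial-time algorithms for sparse linear regression," in *COLT*, 2014.

[13] D. Foster, H. Karloff, and J. Thaler, "Variable selection is hard," in *COLT*, 2015.

[14] H. Lin, V. Mirrokni, and D. Woodruff, "The condition-number barrier in sparse least squares," arXiv:2608.02588.

[15] R.-D. Buhai, J. Ding, and S. Tiegel, "Computational-statistical gaps for improper learning in sparse linear regression," arXiv:2402.14103.

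[16] J. Kelner, F. Koehler, R. Meka, and D. Rohatgi, "Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps," in *COLT*, 2024.

[17] J. Aspnes, R. Beigel, M. Furst, and S. Rudich, "The expressive power of voting polynomials," *Combinatorica*, vol. 14, 1994.

[18] A. Daniely, "Complexity theoretic limitations on learning halfspaces," in *STOC*, 2016.

[19] J. Alman and R. Williams, "Probabilistic rank and matrix rigidity," in *STOC*, 2017.

[20] M. Alekhnovich, "More on average case vs approximation complexity," in *FOCS*, 2003.

[21] K. Bangachev, G. Bresler, S. Tiegel, and V. Vaikuntanathan, "Near-optimal time-sparsity trade-offs for solving noisy linear equations," arXiv:2411.12512.

[22] S. Mao, "Near optimal algorithms for noisy $k$-XOR under low-degree heuristic," arXiv:2604.10457.

[23] T. Lu, C. Wang, B. Zhang, and K. Ren, "Decoding sparse LPN at constant noise," arXiv:2612.20475.

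[24] M. Brennan, G. Bresler, and W. Huleihel, "Reducibility and computational lower bounds for problems with planted sparse structure," arXiv:1806.07508.

[25] Z. Dvir, P. Gopalan, and S. Yekhanin, "Matching vector codes," *SIAM J. Comput.*, vol. 40, 2011.

[26] I. Daubechies, *Ten Lectures on Wavelets*, SIAM, 1992.

[27] P.-G. Lemarié, "Fonctions à support compact dans les analyses multi-résolutions," *Rev. Mat. Iberoamericana*, vol. 7, 1991.
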